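\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Acc}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ealg}{e_{\rm alg}}
\newcommand{\eRS}{e_{\rm RS}}
\newcommand{\cRS}{c_{\rm RS}}
\newcommand{\mRS}{\mu_{\rm RS}}

\title{Sub-extensive barriers between perceptron states reached in a sublinear
number of steps: descent to the threshold and marginality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the energy barriers between dynamically accessible states of the
$N$-dimensional spherical perceptron with Gaussian patterns. The cost is the
linear one (hinge loss) or any other convex Lipschitz function of the gaps. A
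state is accessible if it is produced with $T\ll N/\log N$ products by the pattern
matrix and its transpose, with arbitrary computations in between. This covers $T$
steps of gradient descent, Langevin dynamics, message passing or cyclic
compression, but not the quasi-static limit. We prove that, with high probability,
all the states produced by such a protocol can be deformed continuously to one
point, along paths on which the energy never rises by more than
$CN(T\log N/N)^{1/16}$. For $T\le N^s$ with $s<1$, states found by different
protocols and at different energy levels are therefore separated by barriers of at
most $N^t$ with $t<1$, as suggested by Franz, Sclocchi and Urbani. When the cost is
a sum over the gaps, the paths end at an explicit threshold that no such protocol
can cross. For the linear cost we deduce that, throughout the glassy jammed phase,
every accessible state can be moved a macroscopic distance at a sub-extensive cost.
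This fails in the convex jammed phase. Finally, two accessible states that satisfy
all the constraints are joined by a path of exact solutions after a vanishing
decompression.
\end{abstract}

\tableofcontents

\section{Introduction}

The point where a relaxation process stops in a rough landscape depends on how the
process is run. In the pure spherical spin glass a quench approaches one well
defined threshold level \cite{CK}, but in mixed models the final energy is found to
vary with the preparation \cite{FFR}. One then has a family of marginal states
spread over a range of energies, and one would like to know what separates them. If
the barriers are extensive, each preparation is locked in its own valley. If they
are not, the states belong to a single manifold, and the dynamics stops only because
it does not find the way down.

Franz, Sclocchi and Urbani \cite{FSU} raised this question for the spherical
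perceptron with linear cost, a model of jamming \cite{FP} that has a whole phase of
isostatic minima \cite{FSU19}. They start from the conjecture that local algorithms
only reach marginal states, and they follow such states numerically under
compression. They end by asking which energies can be reached with compression
cycles. They suggest that the accessible manifolds at different levels are
connected by barriers of order $N^t$ with $t<1$.

The rigorous theory has so far addressed other questions. Equilibrium gap and force
laws at jamming are obtained, at margin $-1$, in \cite{OA}. Incremental message
passing \cite{Su,Mo} was brought to the perceptron in \cite{ES,MZ}. Huang, Sellke
and Sun \cite{HSS} characterized the gap distributions reached by algorithms that
depend on the patterns with a bounded Lipschitz constant, and Zhang and Sun
\cite{ZS} expressed the resulting threshold, for binary weights, through variance
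inequalities. This class describes a dynamics run for a time that does not grow with
$N$. On the same time scale, Huang and Sellke \cite{HS} proved that Langevin
dynamics does not find stable minima of spherical spin glasses without external
field. Paths of low energy between the outputs of algorithms are observed in neural
networks \cite{Dr,Ga}. In the perceptron, geodesic paths were studied with replicas
and simulations in \cite{An}, where they are found to meet barriers at high density.
Two runs of one Lipschitz algorithm can be joined by interpolating between their
random seeds. That argument does not compare different algorithms or different
energy levels, and it does not reach times that grow as a power of $N$.

In this paper we prove the bound $N^t$ for every dynamics that uses at most $N^s$
matrix-vector products, $s<1$. We assume no continuity of the dynamics and no form
of replica symmetry breaking. The paths that we construct descend monotonically, up
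to $N^t$, to a common threshold. They also depend continuously on the starting
point, so that they remove loops and higher cycles as well as separate components.
As a consequence we obtain, for the same class of dynamics, a form of the
marginality conjecture that holds exactly up to the replica symmetry breaking line.
The event-by-event algorithm of \cite{FSU} reads the whole pattern matrix and is
outside this class.

The idea is to make the dynamics forget what it has learned, last query first. At
each stage we complete the remaining information into a configuration in a nearly
optimal way. The completion cannot do much worse when it starts earlier, since one
of its options is to repeat the forgotten steps. The difficulty is to make it
continuous. This is possible because, in the right variables, the best completion
solves a \emph{convex} problem, even deep in the glassy phase.

\section{The spherical perceptron and its accessible states}

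There are $M=\alpha N$ patterns $\xi_\mu\in\R^N$ with independent standard Gaussian
components, and $\alpha>0$ is fixed. We rescale the configuration to a unit vector
$x\in\Sph=\{x\in\R^N:|x|=1\}$. We call $A$ the $M\times N$ matrix with rows
$\xi_\mu/\sqrt N$. The gaps at margin $\sigma$ are
$h_\mu=\xi_\mu\cdot x-\sigma$. The energy is $Ne(x)$, where
\begin{equation}\label{cost}
e(x)=\Psi(Ax)
\end{equation}
and $\Psi:\R^M\to\R$ is deterministic, convex, and Lipschitz with a constant that
does not depend on $N$. The main examples are the sums
\begin{equation}\label{sum}
e(x)=\frac1N\sum_{\mu=1}^M\ell(\xi_\mu\cdot x),\qquad
\ell:\R\to\R\ \text{convex and Lipschitz}.
\end{equation}
The linear cost is $\ell(z)=(\sigma-z)_+$. The cost at fixed pressure
$p\in(0,\alpha)$ used in \cite{FSU}, namely
$\min_\sigma[N^{-1}\sum_\mu(-h_\mu)_+-p\sigma]$, is also of the form \eqref{cost}.
So is the square root of the harmonic energy density. All these functions are convex
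in $\R^N$, and the roughness of the landscape comes from the spherical constraint.

\subsection*{Protocols and barriers}

A \emph{protocol of $T$ steps} works as follows. At step $t$ it chooses
$w_t\in\R^M$ and receives $A^{\top}w_t$. It then chooses $v_t\in\R^N$ and receives
$Av_t$. Each of these \emph{queries} is an arbitrary measurable function of the
earlier answers and of a random seed independent of $A$. This is the matrix-vector
query model, used for eigenvalue problems in \cite{SER}. The \emph{accessible
states} of the protocol are
\[
\Acc=\Sph\cap{\rm span}(v_1,\dots,v_T).
\]
Computing the gaps takes one product by $A$, and computing the total force takes one
product by $A^\top$. Hence $\Acc$ contains the iterates of any first-order dynamics,
with or without noise, inertia or memory, and with any schedule of pressure or
margin. Two protocols run one after the other form a single protocol.

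We put
\begin{equation}\label{eps}
\eps=\Big(\frac{T\log N}{N}\Big)^{1/16},
\end{equation}
with $N\ge2$ and $T\ge1$, and we always assume $\eps\le\eps_0$. The positive
constants $\eps_0,c,C$ depend only on $\alpha$, on the Lipschitz constant of $\Psi$,
and on $\ell$ or $\sigma$ when these appear.

\begin{theorem}\label{T1}
Take a convex Lipschitz cost \eqref{cost} and a protocol of $T$ steps, with
$\eps\le\eps_0$. With probability at least $1-N^{-T}$ there are a point
$x_*\in\Sph$ and a continuous map $\gamma:[0,1]\times\Acc\to\Sph$ such that, for all
$x\in\Acc$,
\[
\gamma(0,x)=x,\qquad\gamma(1,x)=x_*,\qquad
e(\gamma(\tau',x))\le e(\gamma(\tau,x))+C\eps\quad\text{whenever }\tau\le\tau'.
\]
\end{theorem}

In particular, the outputs $x,x'$ of any two protocols are joined by a path on which
$e\le\max\{e(x),e(x')\}+C\eps$. For $T\le N^s$ the barrier in total energy is at
most $CN^{(15+s)/16}(\log N)^{1/16}$. More generally, for every level $E$ the set
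$\Acc\cap\{e\le E\}$ can be contracted to a point inside
$\Sph\cap\{e\le E+C\eps\}$. Convexity of $\Psi$ cannot simply be dropped: for
$\Psi(y)=-|y_1|$ the two ground states are accessible in one step and are separated
by an extensive barrier.

\subsection*{The threshold and the two jammed phases}

Let $B$ be a standard Brownian motion on $[0,1]$, and let $\E_t$ be the expectation
given the path up to time $t$. Let $\mathcal D$ be the set of functions $D$ of the
path such that
\begin{equation}\label{D}
\alpha\,\E D^2\le1,\qquad
\alpha\,\E(D-\E_tD)^2\le1-t\quad\text{for all }t\in[0,1].
\end{equation}
For a cost \eqref{sum} define
\begin{equation}\label{ealg}
\ealg=\min_{D\in\mathcal D}\alpha\,\E\,\ell(B_1+D),\qquad
\eRS=\min_{\alpha\E D^2\le1}\alpha\,\E\,\ell(B_1+D).
\end{equation}
Both minima are attained, by convexity and weak compactness in $L^2$. The
constraints \eqref{D} are the spherical version of those found in \cite{ZS} for
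Lipschitz algorithms. What is new below is that they govern all protocols, up to
nearly linear times, and that they give the end point of the descent.

\begin{theorem}\label{T2}
Take a cost \eqref{sum} and a protocol of $T$ steps, with $\eps\le\eps_0$. With
probability at least $1-N^{-T}$, every $x\in\Acc$ has $e(x)\ge\ealg-C\eps$, and in
Theorem~\ref{T1} one can take $|e(x_*)-\ealg|\le C\eps$. Conversely, a protocol of at
most $C\eps^{-2}$ steps reaches $e\le\ealg+C\eps$ with the same probability.
\end{theorem}

Thus no annealing by compression cycles of this duration can go below $\ealg$, and
any accessible state above $\ealg$ has an almost monotone way down to it.

Consider now the linear cost. If $\alpha\E(\sigma-B_1)_+^2>1$, there is a unique
$\chi>0$ with $\alpha\,\E\min\{\chi,(\sigma-B_1)_+\}^2=1$. The replica symmetric
contact density and Lagrange multiplier are then
\[
\cRS=\alpha\,\P(\sigma-\chi<B_1<\sigma),\qquad\mRS=(1-\cRS)/\chi .
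\]
The curve $\cRS=1$ is the replica symmetry breaking line of \cite{FSU19,FSU}. The
\emph{convex jammed phase} is the region $\cRS<1$. The \emph{glassy jammed phase}
consists of the region $\cRS>1$ and of the strip between the true jamming line and
its replica symmetric estimate. By this strip we mean the parameters with
$\alpha\E(\sigma-B_1)_+^2\le1$ for which $\min_\Sph e$ exceeds a positive constant
with probability tending to one.

\begin{theorem}\label{T3}
Take the linear cost.

(i) In the glassy jammed phase there is $d=d(\alpha,\sigma)>0$ with the following
property. For any protocol of $T$ steps with $\eps\le\eps_0$, with probability at
least $1-N^{-T}$, every $x\in\Acc$ is joined to a point at distance at least $d$ by a
path in $\Sph$ on which $e\le e(x)+C\eps$.

(ii) In the convex jammed phase, $\min_\Sph e\to\ealg$ in probability. For each
$\delta>0$, the set $\Sph\cap\{e\le\ealg+\delta\}$ has diameter at most
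$3\sqrt{\delta/\mRS}$ with probability tending to one.
\end{theorem}

Part (i) is the sense in which accessible states are marginal: none is confined to a
small region by an extensive barrier. This notion needs no Hessian, which the linear
cost does not have. Part (ii) rests on a standard Gaussian comparison \cite{St} and
shows that (i) is sharp, since in the convex phase the accessible threshold lies at
the bottom of a well. Our last statement concerns hard constraints.

\begin{corollary}\label{C1}
Fix $\sigma\in\R$ and a protocol of $T$ steps, with $\eps\le\eps_0$. With probability
at least $1-2N^{-T}$, any two points of $\Acc$ that satisfy all the constraints at
margin $\sigma$ are joined by a path in $\Sph$ that satisfies all the constraints at
margin $\sigma-C\eps$.
\end{corollary}

\section{Algorithm: completing a partial exploration}

We may assume that $\Psi$ is $1$-Lipschitz. In the proofs, $\eps$ stands for $C_0$
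times the quantity \eqref{eps}, where $C_0$ is a large constant. We set
\[
n=\lceil\eps^{-2}\rceil,\qquad\lambda=\eps^6,\qquad\text{so that}\qquad
n\sqrt\lambda\le2\eps,\qquad\lambda^2N\ge\tfrac14C_0^{16}\,n^2T\log N .
\]
All the protocols that we meet have at most $10nT$ steps. An event is
\emph{negligible} if its probability is at most $e^{-c\lambda^2N}$. The constants in
our estimates will not depend on $C_0$. Hence, for $C_0$ large, a union of
$N^{Cn^2T}$ negligible events is negligible, and its probability is much smaller
than $N^{-T}$.

The symbol $O(\cdot)$ refers to the Euclidean norm for vectors and to the operator
norm for matrices. We use two standard Gaussian estimates \cite[Ch.~4]{Ve}. For
$K\le10nT$, outside a negligible event:
\begin{itemize}
\item[(G1)] a $K\times K$ matrix of independent centered Gaussian entries with
variances at most $1/N$ has norm at most $\lambda/10$;
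\item[(G2)] the Gram matrix of $K$ independent $\mathcal N(0,I_N/N)$ vectors is
within $\lambda/10$ of the identity.
\end{itemize}
The same estimates hold with $M$ in place of $N$. We also discard once and for all
the negligible event $\|A\|>2+\sqrt\alpha$.

\subsection{Step zero: what a protocol knows about the patterns}

No information is lost if each query is made orthogonal to the earlier queries on
the same side, as in \cite{MW}. A query that becomes zero is replaced by any new
direction. We can therefore assume that the $v_t$ are orthonormal and that the $w_t$
are orthonormal. This can only enlarge $\Acc$. Let $V_t$ and $W_t$ be their spans
after $t$ steps.

For subspaces $V\subset\R^N$ and $W\subset\R^M$, with orthogonal projections $P_V$
and $P_W$, define
\begin{equation}\label{S}
J(V,W)=P_WAP_V^\perp,\qquad S(V,W)=JJ^\top+P_W^\perp,\qquad
R(V,W)=(S+\lambda I)^{1/2}.
\end{equation}
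A protocol that has queried $V$ and $W$ knows these matrices. If it moves in a new
direction $v\perp V$, it knows in advance the part $Jv$ of the change $Av$. So $S$
measures how much the gaps can still be steered. We write $S_t=S(V_t,W_t)$ and
$F_t=P_{W_t}Av_t$. The vector $F_t$ is known as soon as $v_t$ is chosen, and
\begin{equation}\label{half}
S(V_{t-1},W_t)=S_t+F_tF_t^\top .
\end{equation}
With fresh vectors $u_t'\sim\mathcal N(0,I_M/N)$ we also define
\begin{equation}\label{u}
u_t=P_{W_t}^\perp Av_t+P_{W_t}u_t' .
\end{equation}
Later queries are allowed to depend on $u_t$.

\begin{lemma}\label{L1}
Each $u_t$ has law $\mathcal N(0,I_M/N)$ and is independent of all that is known when
$v_t$ is chosen. Outside a negligible event, the matrix with columns $Av_t-F_t-u_t$
has norm at most $\lambda$, and
\begin{equation}\label{budget}
\Big\|S_t+\sum_{i\le t}F_iF_i^\top-I\Big\|\le\frac\lambda2\qquad\text{for all }t .
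\end{equation}
\end{lemma}

\begin{proof}
We use Gaussian conditioning \cite{Bo,BM}. Given the answers so far, the block
$P_W^\perp AP_V^\perp$ has the law it would have if $A$ were independent of the past.
This follows by induction, because a new query reveals one row or one column of the
block in a basis fixed by the past. The claim on $u_t$ follows. In the same way, with
$g'_t\sim\mathcal N(0,I_N/N)$ fresh, the vectors
$g_t=P_{V_{t-1}}^\perp A^\top w_t+P_{V_{t-1}}g_t'$ have law $\mathcal N(0,I_N/N)$ and
each is independent of its past.

We have $Av_t-F_t-u_t=-P_{W_t}u_t$. In the basis $(w_s)$ these columns form a
triangular matrix. Its entries $w_s\cdot u_t$, $s\le t$, are independent
$\mathcal N(0,1/N)$ variables, so (G1) applies. For the same reason the matrix with
columns $P_{V_{t-1}}g_t$ has norm at most $\lambda/10$. By (G2), the Gram matrix of
the vectors $\hat g_t=P_{V_{t-1}}^\perp g_t=P_{V_{t-1}}^\perp A^\top w_t$ is then
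within $\lambda/2$ of the identity.

Put $\Gamma=\sum_{s\le t}w_s\hat g_s^\top$. Then $J(V_t,W_t)=\Gamma P_{V_t}^\perp$.
Also $F_i=\Gamma v_i$ for $i\le t$, because $\hat g_s\cdot v_i$ equals
$w_s\cdot Av_i$ for $s\le i$ and vanishes for $s>i$. The matrix in \eqref{budget} is
therefore $\Gamma\Gamma^\top-P_{W_t}$, whose norm we have just bounded.
\end{proof}

\subsection{The reduced problem: steering the gaps with a convex budget}

Lemma~\ref{L1} says that each new direction adds to $Ax$ a noise $u_t$ and a chosen
vector $F_t$. The choices share a budget, which bounds $\sum F_tF_t^\top$ and is a
convex constraint. We now study this structure on its own.

Let $u_1,\dots,u_n$ be independent with law $\mathcal N(0,I_M/N)$. A \emph{strategy}
is a sequence $a_1,\dots,a_n\in\R^M$ such that
\begin{equation}\label{adm}
\sum_k a_ka_k^\top\preceq I\quad\text{surely},
\end{equation}
in which $a_k$ is chosen before $u_k$ is seen. It may use extra randomness, as long
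as each $u_k$ is independent of all that precedes it. For $\pi=(y,R,r)$, with
$y\in\R^M$, $R\in\R^{M\times M}$ and $r\in\R$, put
\[
\mathcal C(\pi,u,a)=\Psi\Big(y+\frac r{\sqrt n}\sum_{k=1}^n(u_k+Ra_k)\Big),\qquad
\Phi(\pi)=\inf_a\E\,\mathcal C(\pi,u,a).
\]
By \eqref{adm}, $|\sum_ka_k|\le\sqrt n$. Hence, for bounded $r,r',\|R\|,\|R'\|$,
\begin{equation}\label{lip}
|\Phi(y,R,r)-\Phi(y',R',r')|\le C\big(|y-y'|+\|R-R'\|+|r-r'|\big).
\end{equation}

\begin{lemma}\label{L2}
Let $0\le r\le1$ and $\|R\|\le C$.

(i) For every strategy, $\mathcal C\ge\Phi(\pi)-\lambda$ outside a negligible event.

(ii) There is a strategy $a^\sharp(\pi,u)$, which is $N^C$-Lipschitz jointly in $\pi$
and $u$, for which $\mathcal C\le\Phi(\pi)+2\lambda$ outside a negligible event.
\end{lemma}

\begin{proof}
We use dynamic programming. Set $\Phi_n=\mathcal C$ and
$\Phi_{k-1}=\min_{a_k}\E_{u_k}\Phi_k$, where the minimum is over the $a_k$ with
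$\sum_{j\le k}a_ja_j^\top\preceq I$. So $\Phi_k$ is a function of $\pi$ and of
$(a_j,u_j)_{j\le k}$. The minimum of a lower semicontinuous function over a variable
in a compact set, under a closed constraint, is lower semicontinuous and has a Borel
minimizer \cite[Prop.~7.33]{BS}. Expectations preserve lower semicontinuity here, by
Fatou's lemma. We thus get an optimal strategy $a^*(\pi,u)$, Borel in both arguments,
and $\Phi_0=\Phi$.

The constraint does not involve $u$. Therefore $\Phi_k$ is $|r|/\sqrt n$-Lipschitz in
each $u_j$, $j\le k$. Along any strategy, Gaussian concentration shows that
$\Phi_k-\E_{u_k}\Phi_k$ is conditionally sub-Gaussian with variance $r^2/(nN)$. Also
$\E_{u_k}\Phi_k\ge\Phi_{k-1}$, with equality for $a^*$. Summing over $k$ proves (i),
and gives
\begin{equation}\label{mgf}
\E\exp\big\{\theta[\mathcal C(\pi,u,a^*)-\Phi(\pi)]\big\}\le e^{\theta^2r^2/(2N)}
\qquad\text{for all }\pi\text{ and all }\theta>0 .
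\end{equation}

For (ii) we average $a^*$. Let $\delta=N^{-3}$. Obtain $\tilde\pi$ by adding to each
coordinate of $\pi$ an independent uniform variable on $[-\delta,\delta]$. Let
$\tilde u=\sqrt{1-\delta^2}\,u+\delta u''$, with $u''$ an independent copy of $u$.
Write $\tilde\E$ for the average over these perturbations, and put
\[
a^\sharp(\pi,u)=\tilde\E\,a^*(\tilde\pi,\tilde u).
\]
The vector $a^\sharp_k$ depends on $u$ only through $u_1,\dots,u_{k-1}$. Condition
\eqref{adm} says that the matrix $(a_1,\dots,a_n)$ has norm at most one, so it is
preserved by averaging. The law of $(\tilde\pi,\tilde u)$ is $N^C$-Lipschitz in
$(\pi,u)$ in total variation, and $a^*$ is bounded. Hence $a^\sharp$ is
$N^C$-Lipschitz. By convexity of $\Psi$,
\[
\mathcal C(\pi,u,a^\sharp)-\Phi(\pi)\le
\tilde\E\big[\mathcal C(\tilde\pi,\tilde u,a^*(\tilde\pi,\tilde u))-\Phi(\tilde\pi)\big]
+\frac C{N^2}\Big(1+\Big|\frac1{\sqrt n}\sum_ku_k\Big|\Big).
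\]
Since $\tilde u$ has the law of $u$, Jensen's inequality and \eqref{mgf} bound the
exponential moments of the first term by $e^{2\theta^2/N}$. Each of the two terms is
therefore at most $\lambda$ outside a negligible event.
\end{proof}

\subsection{No protocol does better than the reduced problem}

\begin{lemma}\label{L3}
Consider a protocol of $K\le10nT$ steps and a time $0\le t\le K$. Write $P=P_{V_t}$
and $R=R(V_t,W_t)$. Outside a negligible event, every unit vector $x\in V_K$
satisfies
\[
e(x)\ge\Phi\big(APx,\,R,\,|x-Px|\big)-C\eps .
\]
\end{lemma}

\begin{proof}
Write $x=\sum_ib_iv_i$. By \eqref{lip} both sides are $C$-Lipschitz in $b$. The
sphere of $\R^K$ has a $1/N$-net of size $(3N)^K$. So it is enough to treat a fixed
$b$. Put $y=APx$ and $r^2=\sum_{i>t}b_i^2$. The triple $(y,R,r)$ is known at time
$t$, and we condition on the history up to that time. The case $r=0$ is trivial. By
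Lemma~\ref{L1} and $S_K\succeq0$,
\begin{equation}\label{dec}
Ax=y+\sum_{i>t}b_i(u_i+F_i)+O(\lambda),\qquad
\sum_{i>t}F_iF_i^\top\preceq S_t+\lambda I=R^2 .
\end{equation}

We regroup the steps into $n$ blocks of equal weight. Divide $[0,1]$ into consecutive
intervals $I_i$, $i>t$, of lengths $b_i^2/r^2$. Let $\beta$ be the process with
increment $(b_i/r)u_i$ over $I_i$, filled in by independent Brownian bridges. At the
left end of $I_i$ we reveal the history of the protocol up to the choice of $v_i$. By
Lemma~\ref{L1}, $\beta$ is a Brownian motion with covariance $I_M/N$ in this
filtration. Let $\varphi=(r/b_i)F_i$ on $I_i$ when $b_i\ne0$. This process is
adapted. Set
\[
\bar u_k=\sqrt n\,\big(\beta_{k/n}-\beta_{(k-1)/n}\big),\qquad
f_k=\sqrt n\int_{(k-1)/n}^{k/n}\varphi .
\]
The sum in the first relation of \eqref{dec} equals
$rn^{-1/2}\sum_k(\bar u_k+f_k)$. By the Cauchy--Schwarz inequality and the second
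relation,
\[
\sum_kf_kf_k^\top\preceq\int_0^1\varphi\varphi^\top\preceq R^2 .
\]

Define $a_1=0$ and $a_{k+1}=R^{-1}f_k$, replacing a term by zero if it would violate
\eqref{adm}. This is a strategy for the noises $\bar u_k$. No replacement occurs when
\eqref{dec} holds. The strategy then omits only $f_n$, and $|f_n|\le\|R\|\le C$.
Thus $e(x)\ge\mathcal C((y,R,r),\bar u,a)-C\lambda-C/\sqrt n$, and
Lemma~\ref{L2}(i) concludes.
\end{proof}

\subsection{Inside a completion: realizing a strategy with the true patterns}
\label{compl}

We now go in the opposite direction. Suppose that a protocol has queried the
subspaces $V$ and $W$. Let $a$ be a strategy of length $n'\le2n$, which may depend on
what the protocol knows. Put $R_0=R(V,W)$ and $\eta=C_1\lambda$, with $C_1$ fixed
below. For $k=1,\dots,n'$, take fresh seeds $\zeta_k,u_k'\sim\mathcal N(0,I_M/N)$ and
$z_k\sim\mathcal N(0,I_N/N)$, and do the following.
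\begin{enumerate}
\item Compute $a_k$ from $u_1,\dots,u_{k-1}$ and set $f=R_{k-1}a_k$.
\item Query the unit vector along $P_W^\perp(f+\lambda\zeta_k)$ and add it to $W$.
\item With $J=J(V,W)$ and $S=S(V,W)$, set
\[
\Theta_k=S(S+\eta I)^{-1},\qquad R_k=\Theta_kR_{k-1},\qquad
v^\circ=J^\top(S+\eta I)^{-1}f .
\]
\item Query the unit vector $v_k$ along
$v^\circ+\sqrt{1+\lambda-|v^\circ|^2}\;P_V^\perp z_k$ and add it to $V$. Define $u_k$
by \eqref{u}.
\end{enumerate}
If an operation is undefined, an arbitrary new query is made instead. The $v_k$ are
orthonormal and orthogonal to the initial $V$. By Lemma~\ref{L1}, the $u_k$ have
exactly the law required in the reduced problem.

\begin{lemma}\label{L4}
Outside a negligible event, at each step $|v^\circ|\le1$ and the two vectors that are
normalized have length at least $c\lambda$. Moreover, for every unit vector
$b\in\R^{n'}$,
\begin{equation}\label{real}
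A\sum_kb_kv_k=\sum_kb_k(u_k+R_0a_k)+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
The seeds are independent of the past, and $\dim V$, $\dim W$ and the rank of $J$
are at most $10nT$. So, outside a negligible event, Lemma~\ref{L1} holds and at every
step
\[
|\zeta_k|\le C,\quad|P_W^\perp(f+\lambda\zeta_k)|\ge c\lambda,\quad
|P_V^\perp z_k|=1+O(\lambda),\quad|v^\circ\cdot z_k|\le\lambda|v^\circ|,\quad
|Jz_k|\le C\lambda .
\]
For the second bound, recall that a shift can only decrease the Gaussian measure of a
centered ball. Each $\Theta_k$ is a contraction, so $\|R_k\|\le\|R_0\|\le C$.

Let $S_k$ be the value of \eqref{S} after step $k$ of the completion. We prove by
induction that
\begin{equation}\label{inv}
\Sigma_k:=R_k\Big(I-\sum_{j\le k}a_ja_j^\top\Big)R_k^\top\preceq S_k+(\eta-\lambda)I .
\end{equation}
This holds for $k=0$ if $C_1\ge2$. At step $k$, equations \eqref{half} and
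\eqref{budget} give $S\succeq S_{k-1}-\lambda I$. Together with \eqref{adm} and the
induction hypothesis, this yields
\begin{equation}\label{ell}
ff^\top\preceq\Sigma_{k-1}\preceq S+\eta I .
\end{equation}
Since $JJ^\top\preceq S$, we get $|v^\circ|^2\le f^\top(S+\eta I)^{-1}f\le1$. The
vector normalized in operation 4 therefore has length $1+O(\lambda)$.

After operation 2 we have $|P_W^\perp f|\le\lambda|\zeta_k|$. Also $JJ^\top=SP_W$,
and $S$ commutes with $P_W$. Hence $Jv^\circ=\Theta_kP_Wf$, and
\begin{equation}\label{Fk}
F_k=Jv_k=\Theta_kf+O(\lambda)=R_ka_k+O(\lambda).
\end{equation}
The constant here does not depend on $C_1$. We now use \eqref{ell}, the inequality
$\Theta_k(S+\eta I)\Theta_k\preceq S$, and \eqref{half}:
\[
\Sigma_k=\Theta_k\Sigma_{k-1}\Theta_k-(R_ka_k)(R_ka_k)^\top
\preceq S-F_kF_k^\top+C_2\lambda I=S_k+C_2\lambda I .
\]
The choice $C_1=C_2+2$ closes the induction.

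By \eqref{Fk} and Lemma~\ref{L1}, equation \eqref{real} holds with $R_k$ in place of
$R_0$ and with error $O(\sqrt n\,\lambda)$. The difference between the two forms is
\[
\sum_kb_k(R_0-R_k)a_k=\sum_j(I-\Theta_j)R_{j-1}d_j,\qquad d_j=\sum_{k\ge j}b_ka_k .
\]
We have $d_jd_j^\top\preceq\sum_{k\ge j}a_ka_k^\top\preceq I-\sum_{k<j}a_ka_k^\top$.
So, by \eqref{ell} at step $j$, the vector $(S+\eta I)^{-1/2}R_{j-1}d_j$ has length at
most one. Since $I-\Theta_j=\eta(S+\eta I)^{-1}$, each term of the sum over $j$ has
length at most $\sqrt\eta$. The total is at most $2n\sqrt\eta\le C\eps$.
\end{proof}

\section{Following a state down the landscape}

We prove Theorem~\ref{T1}. For later use we allow the protocol to have
$T'\le T+2n$ steps, without changing $\eps$. Let $Q$ be the matrix with orthonormal
columns $v_1,\dots,v_{T'}$. The accessible states are $x=Qb$, with $b$ a unit vector
of $\R^{T'}$.

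\subsection{Forgetting the queries in reverse order}

List the queries in the order in which they are made, as
$(q_1,\dots,q_{2T'})=(w_1,v_1,w_2,v_2,\dots)$. To each $q_i$ attach an
Ornstein--Uhlenbeck process $Z_i(s)$ in the same space, independent of everything
else. It starts at $0$, has unit relaxation rate, and is normalized by
$\E|Z_i(s)|^2=1-e^{-2s}$. Put $L=\log(1/\lambda)$ and $\tau_*=2T'L$. For
$\tau\in[0,\tau_*]$ define
\[
s_i(\tau)=\min\{L,(\tau-(2T'-i)L)_+\},\qquad
\rho_i(\tau)=\frac{e^{-s_i(\tau)}-\lambda}{1-\lambda},\qquad
q_i(\tau)=\rho_i(\tau)q_i+Z_i(s_i(\tau)).
\]
Thus $\rho_i$ decreases from $1$ to $0$, and $|\rho_i-e^{-s_i}|\le\lambda$.

At any $\tau$ there is an index $i$ such that the queries before $q_i$ are intact
and those after $q_i$ are pure noise. The vector $q_i$ is determined by the answers
to the intact queries. Hence \emph{for each fixed $\tau$, the vectors $q_i(\tau)$ are
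the queries of a protocol}. This is the reason for forgetting in reverse order.

Let $V^\tau$ and $W^\tau$ be the spans of these queries, and put
$R^\tau=R(V^\tau,W^\tau)$. Let $Q(\tau)$ be the matrix of the $T'$ modified queries in
$\R^N$, and let $\rho(\tau)$ be the diagonal matrix of their coefficients $\rho_i$.
The noises are independent of $Q$. So (G1) and (G2) give, outside a negligible event,
\begin{equation}\label{gram}
Q(\tau)^\top Q(\tau)=I+O(\lambda),\qquad
P_{V^\tau}=Q(\tau)Q(\tau)^\top+O(\lambda).
\end{equation}
The same holds for the queries in $\R^M$.

The part of $x=Qb$ that is still remembered, and the length that is missing, are
\[
m(\tau,b)=Q(\tau)\rho(\tau)b,\qquad r(\tau,b)=\sqrt{1-|\rho(\tau)b|^2}.
\]
Put $\pi(\tau,b)=(Am,R^\tau,r)$. Run the completion of Section~\ref{compl} from
$(V^\tau,W^\tau)$ with the strategy $a^\sharp(\pi(\tau,b),\cdot)$. We use the same
seeds for all $(\tau,b)$. Let $\bar v$ be $n^{-1/2}$ times the sum of the $n$ new
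directions in $\R^N$, and define
\[
\gamma(\tau,b)=\frac{m+r\bar v}{|m+r\bar v|}.
\]
At $\tau=0$ we have $r=0$ and $\gamma=Qb$. At $\tau=\tau_*$ we have $m=0$ and $r=1$,
so $\gamma(\tau_*,b)=x_*$ does not depend on $b$.

\subsection{The energy along the path}

Fix $b$ and $\tau\le\tau'$. The statements of this subsection hold outside a
negligible event. By \eqref{gram}, $|m+r\bar v|^2=|m|^2+r^2=1+O(\lambda)$. The triple
$\pi(\tau',b)$ is known before the completion starts. Lemma~\ref{L4} and
Lemma~\ref{L2}(ii) therefore give
\begin{equation}\label{up}
e(\gamma(\tau',b))\le\Phi(\pi(\tau',b))+C\eps .
\end{equation}

We next show that $\gamma=\gamma(\tau,b)$ is one possible completion of the data at
the later time $\tau'$. By the Markov property of the $Z_i$,
\[
Q(\tau')=Q(\tau)\Lambda+Z'+O(\lambda),\qquad\rho(\tau')=\Lambda\rho(\tau)+O(\lambda).
\]
Here $\Lambda$ is diagonal with entries $e^{-(s_i(\tau')-s_i(\tau))}$. The matrix $Z'$
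has independent centered Gaussian entries of variance at most $1/N$, and it is
independent of $\gamma$. Hence $Z'^\top\gamma=O(\lambda)$. Since
$\bar v\perp V^\tau$, equation \eqref{gram} gives
$Q(\tau)^\top\gamma=\rho(\tau)b+O(\lambda)$. It follows that
$Q(\tau')^\top\gamma=\rho(\tau')b+O(\lambda)$, and so
\begin{equation}\label{proj}
P_{V^{\tau'}}\gamma=m(\tau',b)+O(\lambda),\qquad
|\gamma-P_{V^{\tau'}}\gamma|=r(\tau',b)+O(\sqrt\lambda).
\end{equation}

Now regard the $Z_i$ and the seeds as the randomness of one longer protocol. It first
makes the queries $q_i(\tau')$, then the queries $q_i(\tau)$, and then runs the
completion that produces $\gamma$. It has $2T'+n\le10nT$ steps, and after $T'$ steps
its spans are $V^{\tau'}$ and $W^{\tau'}$. Lemma~\ref{L3} at that time, with
\eqref{proj} and \eqref{lip}, gives $e(\gamma)\ge\Phi(\pi(\tau',b))-C\eps$. Comparing
with \eqref{up}, we obtain
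\begin{equation}\label{mono}
e(\gamma(\tau',b))\le e(\gamma(\tau,b))+C\eps .
\end{equation}

\subsection{Continuity of the path}

It remains to treat all $(\tau,\tau',b)$ at once. The original protocol is run only
once, so its regularity plays no role. Outside a negligible event, all the $Z_i$ are
$1/3$-H\"older on $[0,L]$ with constant $N^C$, because this H\"older norm has
polynomial mean and Gaussian tails. The inputs $q_i(\tau)$, $\rho(\tau)b$ and
$r(\tau,b)$ are then $1/3$-H\"older in $(\tau,b)$ with constant $N^C$.

Call $(\tau,b)$ \emph{good} if \eqref{gram} holds on both sides and the estimates of
Lemma~\ref{L4} and of its proof hold. The point $\gamma$ is computed from the inputs
by $O(n)$ operations of the following kinds:
\begin{itemize}
\item sums and products of matrices, and evaluations of $a^\sharp$;
\item projections on the span of a nearly orthonormal family;
\item inverses and square roots of symmetric matrices or numbers that are at least
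$\lambda$;
\item normalizations of vectors of length at least $c\lambda$.
\end{itemize}
At a good point all the arguments have norm at most $N^C$. Since $\lambda\ge1/N$,
each operation is $N^C$-Lipschitz within distance $N^{-C}$ of its arguments. By
induction on the operations there is a constant $C_3$ such that, within distance
$N^{-C_3n}$ of a good point, $\gamma$ is well defined, is continuous, and moves by at
most $1/N$.

Take a grid in $[0,\tau_*]$ and a net of the unit sphere of $\R^{T'}$, both of mesh
$N^{-C_3n}/3$. There are at most $N^{Cn(T'+2)}\le N^{Cn^2T}$ triples $(\tau,\tau',b)$
of such points. So, outside a negligible event, all the pairs $(\tau,b)$ are good and
\eqref{mono} holds for all the triples with $\tau\le\tau'$. Then $\gamma$ is
continuous everywhere. Rounding times down to the grid preserves their order, so
\eqref{mono} holds everywhere, with a larger constant. Rescaling $\tau$ to $[0,1]$
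proves Theorem~\ref{T1}. \qed

\section{The threshold and the replica symmetry breaking line}

In this section the cost is of the form \eqref{sum}. We attach an independent
Brownian motion $B^\mu$ to each pattern, with increments
\begin{equation}\label{BM}
B^\mu_{k/n}-B^\mu_{(k-1)/n}=\sqrt{N/n}\;u_{k,\mu}
\end{equation}
and with independent bridges in between.

\subsection{The threshold cannot be crossed}

Take the optimal strategy for $\pi=(0,I,1)$ and put
$D_\mu=\sqrt{N/n}\sum_ka_{k,\mu}$. Its cost is $N^{-1}\sum_\mu\ell(B_1^\mu+D_\mu)$.
Define a function of a single path by
\[
D(B)=\frac1M\sum_\mu\E[D_\mu\,|\,B^\mu=B].
\]
By Jensen's inequality and \eqref{adm}, we have $\alpha\E\ell(B_1+D)\le\Phi(0,I,1)$
and $\alpha\E D^2\le1$. Let $j/n\le t<(j+1)/n$. The terms $a_1,\dots,a_{j+1}$
contribute to $D$ a function of the path up to time $t$. Therefore
\[
\alpha\,\E(D-\E_tD)^2\le\frac1n\,\E\Big|\sum_{k>j+1}a_k\Big|^2\le\frac{n-j-1}n\le1-t .
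\]
So $D\in\mathcal D$, and $\Phi(0,I,1)\ge\ealg$. Before any query,
$R=\sqrt{1+\lambda}\,I$. Lemma~\ref{L3} with $t=0$ now shows that, for any protocol
of at most $10nT$ steps and outside a negligible event,
\begin{equation}\label{floor}
e(x)\ge\ealg-C\eps\qquad\text{for all accessible }x .
\end{equation}

\subsection{Reaching the threshold along two branches}

\begin{lemma}\label{L5}
Let $D$ attain $\ealg$, and let $t_0\in[0,1]$ satisfy
$\alpha\E(D-\E_{t_0}D)^2=1-t_0$. There is a protocol of at most $2n$ steps that,
outside a negligible event, has accessible states $x^1,x^2$ with $x^1\cdot x^2\le t_0$
and $e(x^1),e(x^2)\le\ealg+C\eps$.
\end{lemma}

The value $t_0=1$ is always allowed. The first part of the proof turns the
inequalities \eqref{D} into a strategy. It is a discrete form of vector interpolation
by triangular contractions \cite{La}; a similar step appears in \cite{ZS}.

\begin{proof}
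Let $\Delta_0=\E D$. For $1\le k\le n$, start from the increment
$\E_{k/n}D-\E_{(k-1)/n}D$, set it to zero where its absolute value exceeds $1/\eps$,
and subtract the conditional mean at time $(k-1)/n$. Call the result $\Delta_k$. The
$\Delta_k$ are orthogonal and bounded by $2/\eps$. Their second moments are at most
those of the original increments, and $\E|D-\sum_k\Delta_k|\le2\eps\E D^2$. Put
$\omega_k=\alpha\E\Delta_k^2$ and $j=\lfloor nt_0\rfloor$. By \eqref{D} and the
equality at $t_0$,
\begin{equation}\label{hall}
\sum_{k=i}^{j}\omega_k\le\frac{j+2-i}n\quad(0\le i\le j),\qquad
\sum_{k=i}^{n}\omega_k\le\frac{n+1-i}n\quad(j<i\le n).
\end{equation}

We distribute each mass $\omega_k$ among slots $l>k$ of capacity $1/n$. The early
masses, $k\le j$, use slots $1,\dots,j+2$. The late masses, $k>j$, use a separate set
of slots $j+1,\dots,n+1$. If the masses are served in decreasing order of $k$, there
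is always room, by \eqref{hall}. Let $p_{kl}$ be the fraction of $\omega_k$ placed in
slot $l$; indices with $\omega_k=0$ are ignored. In each of the two groups put
\[
\phi_l=\sqrt n\sum_kp_{kl}\Delta_k .
\]
Then $\phi_l$ is known at time $(l-1)/n$. The sum of $\phi_l/\sqrt n$ over both groups
is $\sum_k\Delta_k$. Within a group, for any real numbers $b_l$,
\begin{equation}\label{contr}
\alpha\,\E\Big(\sum_lb_l\phi_l\Big)^2=n\sum_k\omega_k\Big(\sum_lp_{kl}b_l\Big)^2
\le n\sum_{k,l}\omega_kp_{kl}b_l^2\le\sum_lb_l^2 .
\end{equation}
Discard the early slots $j+1$ and $j+2$ and the late slot $n+1$. This leaves
$\phi_1,\dots,\phi_n$, and by \eqref{contr}
\begin{equation}\label{approx}
\E\Big|D-\frac1{\sqrt n}\sum_{l\le n}\phi_l\Big|\le C\eps .
\end{equation}

Let $B'$ agree with $B$ up to time $j/n$ and continue independently. Append to the
list the variables $\phi'_l=\phi_l(B')$, $j<l\le n$. Given the path up to $j/n$, the
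two late groups are centered and independent. The three groups are therefore
mutually orthogonal, and \eqref{contr} holds for the whole list
$\phi\in\R^{2n-j}$.

Evaluate this list on the paths $(B^\mu,B'^\mu)$ of each pattern and divide by
$\sqrt N$. We get vectors $a_1,\dots,a_{2n-j}\in\R^M$. The first $n$ noises drive the
$B^\mu$ through \eqref{BM}, and the remaining $n-j$ noises drive the $B'^\mu$. Each
$a_k$ thus depends only on earlier noises and bridges. For a unit vector $b$ we have
$|b\cdot\phi|\le C\eps^{-4}$. Bernstein's inequality and \eqref{contr} give
\[
\P\Big(\Big|\sum_kb_ka_k\Big|^2>1+\eps\Big)\le e^{-c\eps^{10}N}.
\]
By an $\eps$-net in $b$, the matrix $(a_k)$ has norm at most $1+2\eps$ outside a
negligible event. Divide the $a_k$ by $1+2\eps$, and replace a term by zero if it
would violate \eqref{adm}. This gives a strategy.

Realize it by Lemma~\ref{L4}, starting from $V=\{0\}$ and $W=\{0\}$. Let $x^1$ be the
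normalized sum of the first $n$ directions. Let $x^2$ be the normalized sum of the
first $j$ and the last $n-j$ directions. Then $x^1\cdot x^2=j/n\le t_0$. By
\eqref{real},
\[
e(x^1)=\frac1N\sum_\mu\ell\Big(B_1^\mu+\frac1{\sqrt n}\sum_{l\le n}\phi_l(B^\mu)\Big)
+O(\eps),
\]
and the same holds for $x^2$ with $B'^\mu$. The summands are independent and
sub-Gaussian on the scale $C\eps^{-4}$. A deviation of size $\eps$ from the mean thus
has probability at most $e^{-c\eps^{10}N}$. By \eqref{approx} the mean is at most
$\ealg+C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The lower bound is \eqref{floor}, and the last claim is Lemma~\ref{L5} with $t_0=1$.
Append the protocol of that lemma to the given one. Apply Theorem~\ref{T1} to the
result, which has at most $T+2n$ steps. Then
$e(x_*)\le e(x^1)+C\eps\le\ealg+C\eps$. The point $x_*$ is itself accessible in at
most $T+3n$ steps, so \eqref{floor} gives the matching lower bound.
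\end{proof}

\subsection{The glassy phase: no accessible state is confined}

We first show that $\ealg>\eRS$ in the glassy jammed phase. In the strip we have
$\eRS=0$, by taking $D=(\sigma-B_1)_+$. There $\ealg>0$, because
$\min_\Sph e\le\ealg+o(1)$ in probability by Theorem~\ref{T2}.

Suppose next that $\chi$ is defined, and put $D_{\rm RS}=\min\{\chi,(\sigma-B_1)_+\}$.
For each value of $B_1$, this is the unique minimizer of
$(\sigma-B_1-D)_++D^2/(2\chi)$. Since $\alpha\E D_{\rm RS}^2=1$, it is the unique
minimizer for $\eRS$. The Clark--Ocone formula gives
\[
\alpha\,\E(D_{\rm RS}-\E_tD_{\rm RS})^2
=\int_t^1\alpha\,\E\Big[\big(\E_s\mathbf 1_{\{\sigma-\chi<B_1<\sigma\}}\big)^2\Big]\,ds .
\]
The integrand increases to $\cRS$ as $s\to1$. Hence $D_{\rm RS}\in\mathcal D$ if and
only if $\cRS\le1$. Since $\ealg$ is attained,
\begin{equation}\label{line}
\ealg=\eRS\quad\text{if }\cRS\le1,\qquad\ealg>\eRS\quad\text{if }\cRS>1 .
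\end{equation}

\begin{proof}[Proof of Theorem~\ref{T3}(i)]
Let $D$ attain $\ealg$ and let $D'$ attain $\eRS<\ealg$. As $t\to1$, $\E_tD'\to D'$ in
$L^2$. So there is $t_1<1$ such that $\hat D=\E_{t_1}D'$ satisfies
$\alpha\E\ell(B_1+\hat D)<\ealg$.

Suppose that the second inequality of \eqref{D} were strict for $D$ at every
$t\le t_1$. By continuity it would be uniformly strict on $[0,t_1]$. Then, for small
$\theta>0$, the variable $(1-\theta)D+\theta\hat D$ would satisfy it on $[0,t_1]$. It
would also satisfy it for $t\ge t_1$, where $\hat D=\E_t\hat D$, and it would satisfy
the first inequality by convexity. Its cost would be below $\ealg$, which is
impossible. Hence equality holds at some $t_0\le t_1<1$.

Append to the given protocol the protocol of Lemma~\ref{L5} for this $t_0$, and apply
Theorem~\ref{T1}. We have $|x^1-x^2|^2\ge2(1-t_0)$. So any $x\in\Acc$ is at distance at
least $d=\sqrt{(1-t_0)/2}$ from one of these two points, say $x^i$. Follow the descent
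from $x$ to $x_*$, and then the descent from $x^i$ to $x_*$ backwards. On this path
$e\le\max\{e(x),e(x^i)\}+C\eps$. Finally $e(x^i)\le e(x)+C\eps$, by Lemma~\ref{L5} and
\eqref{floor}.
\end{proof}

\subsection{The convex phase: the threshold lies in a well}

We use Gordon's inequality \cite{Go} in the form given in \cite{TOH}. Let $G$ be a
standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors.
Let $x$ and $f$ range over compact sets, and let $\psi$ be continuous. Then, for every
real $E$,
\begin{equation}\label{gordon}
\P\Big(\min_x\max_f\,[f\cdot Gx+\psi(x,f)]<E\Big)\le
2\,\P\Big(\min_x\max_f\,\big[|x|\,g\cdot f+|f|\,g'\cdot x+\psi(x,f)\big]\le E\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T3}(ii)]
Write $Ne(x)=\max_{f\in[0,1]^M}\sum_\mu f_\mu(\sigma-\xi_\mu\cdot x)$. Apply
\eqref{gordon} to the minimum of $e(x)+\mRS|x|$ over $|x|\le1$. After changing the
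sign of $g$, choose $f_\mu=\min\{1,(\sigma-g_\mu)_+/\chi\}$ in the comparison problem.
By the law of large numbers and Gaussian integration by parts,
\[
-\frac{g\cdot f}N\to\frac{\cRS}\chi,\qquad\frac{|f|\,|g'|}N\to\frac1\chi,\qquad
\frac\sigma N\sum_\mu f_\mu\to\eRS+\mRS .
\]
The last limit uses
$\eRS=\alpha\E[\chi^{-1}D_{\rm RS}(\sigma-B_1-D_{\rm RS})]$. Bound $g'\cdot x$ from
below by $-|g'||x|$. The terms proportional to $|x|$ then cancel in the limit. Hence,
with probability tending to one,
\[
e(x)\ge\eRS+\mRS(1-|x|)-o(1)\qquad\text{for all }|x|\le1 .
\]
With \eqref{line} and Theorem~\ref{T2}, this proves $\min_\Sph e\to\ealg$. Now let
$x,x'\in\Sph$ have $e\le\ealg+\delta$. By convexity their midpoint $\bar x$ does too,
so $1-|\bar x|\le\delta/\mRS+o(1)$. Therefore
$|x-x'|^2=4(1-|\bar x|^2)\le8\delta/\mRS+o(1)$.
\end{proof}

\section{Decompression and hard constraints}

We prove Corollary~\ref{C1}. Let $\mathbf 1\in\R^M$ be the vector of ones. Apply
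Theorem~\ref{T1} with $\Psi(y)=|(\sigma\mathbf 1/\sqrt N-y)_+|$. Two accessible
solutions have $e=0$, so they are joined by a path on which $e\le\delta:=C\eps$. We
repair this path by a duality argument of the kind used in \cite{ZS}.

There is $\kappa=\kappa(\alpha)>0$ such that, with probability at least $1-e^{-cN}$,
\begin{equation}\label{sparse}
|A^\top\nu|\ge\tfrac12|\nu|\qquad\text{for all $\nu\in\R^M$ with }
\|\nu\|_1\le\kappa\sqrt N\,|\nu| .
\end{equation}
Indeed, by \eqref{gordon} it suffices to show that
$|g|-\max_\nu|g'\cdot\nu|>\sqrt N/2$, where $g\in\R^N$, $g'\in\R^M$, and the maximum is
over the unit vectors in \eqref{sparse}. For any $s>0$ we have
$|g'\cdot\nu|\le s\kappa\sqrt N+(\sum_\mu(|g'_\mu|-s)_+^2)^{1/2}$. Choose $s$ with
$\alpha\E(|B_1|-s)_+^2\le1/100$, and take $\kappa=1/(8s)$. The claim then follows from
Gaussian concentration.

Put $\sigma'=\sigma-\delta/\kappa$ and
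$\mathcal P=\{z\in\R^N:Az\ge\sigma'\mathbf 1/\sqrt N\}$. If $e(x)\le\delta$, then every
$\nu\ge0$ satisfies
\[
\nu\cdot\Big(\frac{\sigma'\mathbf 1}{\sqrt N}-Ax\Big)
\le\delta|\nu|-\frac{\delta\|\nu\|_1}{\kappa\sqrt N}\le2\delta\,|A^\top\nu| .
\]
The last step holds because either the middle term is negative or \eqref{sparse}
applies. By the separation theorem there is $z$ with $|z|\le2\delta$ and
$x+z\in\mathcal P$. The nearest-point projection on the convex set $\mathcal P$ is
continuous. It fixes the two ends of the path and moves the other points by at most
$2\delta$. Rescaling the projected path to the sphere changes the margin by at most
$C\delta$. \qed

\section{Conclusions and perspectives}

For Gaussian patterns, convex Lipschitz costs and $T\ll N/\log N$ matrix-vector
products, we found that the states a dynamics can reach are not separated by
extensive barriers. All of them drain, almost monotonically, to the level $\ealg$.
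For the linear cost, the replica symmetry breaking line separates two situations. In
the convex jammed phase this level is the bottom of a single well. In the glassy
jammed phase it extends over macroscopic distances. The paths that we construct may
be extremely long, so none of this implies that a given dynamics relaxes quickly.

Two limitations should be kept in mind. First, the exponent $1/16$ comes from our
error estimates, and we have no lower bound on the barriers. Their true exponent
remains open. Second, we do not control the quasi-static limit of \cite{FSU}, where
each avalanche is followed up to an exact isostatic minimum. Suppose that such a
minimum is reached from an accessible state by a descent that releases an energy
$N\Delta$. Then Theorem~\ref{T1} bounds its barrier to the threshold by
$N(\Delta+C\eps)$. We have not proved that $\Delta$ is small. Doing so would mean that
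the energy of a quench settles within $o(N/\log N)$ steps, and it would carry the
bound on barriers over to exact minima.

Convexity of $\Psi$ entered the proof of Theorem~\ref{T1} only when we averaged
optimal strategies. For a sum of non-convex potentials one could try instead to mix
strategies pattern by pattern. It would also be interesting to know whether the
contraction survives in networks with several hidden units.

\end{document}
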